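# Integrable selections of nonconvex multifunctions as the minimizers of smooth functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the $p$-integrable selections of a closed-valued measurable multifunction form the set of minimizers of a $C^\infty$ function on $L^p(\Omega,X)$. Here $\Omega$ is a separable nonatomic probability space and $X$ is any separable Banach space. For $1\le p<2$, this happens exactly when almost all values are convex. For general $p$, the criterion is a separation property by polynomials of degree at most $p$. The proof rests on a formula for the supremum of the smooth minorants of a coercive integral functional. We also obtain a relaxation theorem and a Lyapunov theorem for smooth nonlinear maps, neither of which requires weak continuity. Examples show that the order of differentiability is optimal and that the critical exponent of a multifunction need not be an integer.

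## 1 Introduction

Pointwise constraints $u(\omega)\in M(\omega)$ appear throughout optimal control and stochastic programming. To handle such a constraint by a smooth penalty, one needs a smooth function on $L^p(\Omega,X)$ whose minimizers form the set $S_M^p$ of $p$-integrable selections of $M$. Azagra and Ferrera [4] constructed such a function for every closed convex subset of a separable Banach space. Garrido, Pérez-Aros and Vilches [14] extended the construction to random multifunctions and applied it to $S_M^p$. In Hilbert spaces they represent the values $M(\omega)$ even when these are not convex [14, Corollary 3.5]. For the selections of a nonconvex multifunction, however, they represent only the closed convex hull of $S_M^p$ [14, Theorem 5.3]. Is this convexification forced by smoothness? More precisely, for which $M$ and $p$ is $S_M^p$ itself the set of minimizers of a smooth function?

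Two lines of earlier work bear on this question. The first concerns the scarcity of smooth functions. By Kurzweil [17] and Bonic and Frampton [5], $L^p[0,1]$ has no $C^{\lceil p\rceil}$ bump function unless $p$ is an even integer. Deville [9] related very smooth bumps to separating polynomials. Deville, Gonzalo and Jaramillo [10] studied the smoothness of $L^p(L^q)$, and Deville and Matheron [11] proved maximum principles for smooth maps. These results concern bumps and boundaries of bounded open sets, and do not decide which sets of selections can be represented.

The second line is the convexifying effect of nonatomic measures [3, 12, 16]. It applies to weakly continuous functions, but smooth functions need not be weakly continuous. A related local effect is known: the Fréchet subgradients of an integral functional on a nonatomic $L^1$ space are global subgradients (Chieu [8]; see also Giner and Penot [15]).

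We answer the question for every $p\in[1,\infty)$ and every separable Banach space $X$. We first show that the supremum of the smooth minorants of a coercive integral functional is again an integral functional. Its integrand is the supremum of the polynomial minorants, of degree at most $p$, of the original integrand (Theorem 3.2). We deduce that $S_M^p$ is the set of minimizers of a $C^\infty$ function if and only if almost every $M(\omega)$ is *$p$-polynomially convex* (Theorem 4.3). For $p<2$ this means closed and convex, so the convex hull in [14] cannot be avoided. For instance, a $C^1$ function on $L^1[0,1]$ that vanishes on all characteristic functions vanishes at every $u$ with $0\le u\le1$. For $p\ge2$ the answer depends on the geometry of $X$. To our knowledge, these results are new even for $X=\mathbb R$ and $p<2$.

Section 2 fixes notation and recalls some tools. Section 3 treats smooth minorants and relaxation, and Section 4 contains the characterization. Section 5 gives a Lyapunov theorem for nonlinear maps. Section 6 presents examples, and Section 7 discusses the scope of the results.

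## 2 Mathematical preliminaries

We fix a real separable Banach space $X$, a complete **nonatomic** probability space $(\Omega,\mathcal A,\mu)$ and $p\in[1,\infty)$. We write
$$E:=L^p(\Omega,X),\qquad m:=\lfloor p\rfloor,\qquad \mathbb B_k:=\{u\in E:\|u\|_p\le k\}.$$
The characteristic function of $A$ is $\mathbf 1_A$, while $\iota_C$ equals $0$ on $C$ and $+\infty$ elsewhere.

A *measurable multifunction* $M:\Omega\rightrightarrows X$ has nonempty closed values and graph in $\mathcal A\otimes\mathcal B(X)$. A *normal integrand* is an $\mathcal A\otimes\mathcal B(X)$-measurable function $\psi:\Omega\times X\to[0,+\infty]$ such that each $\psi_\omega:=\psi(\omega,\cdot)$ is lower semicontinuous and not identically $+\infty$. We put
$$\mathcal I_\psi(u):=\int_\Omega\psi_\omega(u(\omega))\,d\mu,\qquad u\in E.$$

For a Banach space $Y$, let $\mathcal P(Y)$ be the space of continuous polynomials of degree at most $m$. Each $P\in\mathcal P(Y)$ is uniquely written as $P(y)=\sum_{j=0}^mT_j(y,\dots,y)$, with $T_j$ a bounded symmetric $j$-linear form. We set $\|P\|:=\max_j\|T_j\|$.

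Derivatives are taken in the Fréchet sense. If $F:E\to\mathbb R^d$ is of class $C^{\lceil p\rceil}$, Taylor's formula gives
$$F(u+h)=F(u)+\sum_{j=1}^m\frac1{j!}D^jF(u)(h,\dots,h)+o(\|h\|_p^p),\tag{1}$$
uniformly for $u$ in a compact set.

We use the following measurable selection theorem [7, Theorems III.22 and III.23] and the ordering principle of Brezis and Browder [6].

**Proposition 2.1.** *Let $Y$ be a Polish space and $G\in\mathcal A\otimes\mathcal B(Y)$. The set of $\omega$ with nonempty section $G(\omega)$ is measurable. On this set there is a sequence of measurable selections whose values are dense in $G(\omega)$ for every $\omega$.*

**Proposition 2.2.** *Suppose that every increasing sequence in a nonempty ordered set has an upper bound, and let $s$ be a bounded nondecreasing real function on that set. Then there is an element $\xi$ such that $s(\xi')=s(\xi)$ for all $\xi'\succeq\xi$.*

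Diagonal estimates such as the next one are standard (compare [2]).

**Lemma 2.3.** *For a bounded $j$-linear form $T$ and vectors $y_l^i$,*
$$\sum_{i=1}^N|T(y_1^i,\dots,y_j^i)|\le\|T\|\prod_{l=1}^j\max_{\pm}\Big\|\sum_{i=1}^N\pm y_l^i\Big\|.$$

*Proof.* Changing the signs of the $y_1^i$, we may remove the absolute values. Take independent symmetric random signs $\epsilon_l^i$ for $l<j$, and put $\epsilon_j^i:=\prod_{l<j}\epsilon_l^i$. The left-hand side is then the expectation of $T(\sum_i\epsilon_1^iy_1^i,\dots,\sum_i\epsilon_j^iy_j^i)$. ∎

## 3 Smooth minorants of integral functionals

The largest function that smooth minorants of $\mathcal I_\psi$ can recover is described by the following envelope.

**Definition 3.1 (polynomial envelope).** For $g:X\to[0,+\infty]$, set
$$\widehat g(x):=\sup\{P(x):P\in\mathcal P(X),\ P\le g\}.$$
For an integrand $\psi$, the envelope $\widehat\psi$ is taken in the second variable.

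We have $0\le\widehat g\le g$. If $p<2$, then $\widehat g$ is the closed convex envelope of $g$.

**Theorem 3.2.** *Let $\psi$ be a normal integrand.*

*(a) The function $\widehat\psi$ is a normal integrand, and $\mathcal I_{\widehat\psi}$ is the pointwise supremum of a family of polynomials in $\mathcal P(E)$.*

*(b) Suppose that, for some $c>0$ and some nonnegative $b\in L^1(\mu)$,*
$$\psi_\omega(x)\ge c\|x\|^p-b(\omega)\quad\text{for all }(\omega,x).\tag{2}$$
*Then every $f\in C^{\lceil p\rceil}(E)$ with $f\le\mathcal I_\psi$ satisfies $f\le\mathcal I_{\widehat\psi}$.*

*Thus, under (2), the supremum of the $C^k$ minorants of $\mathcal I_\psi$ equals $\mathcal I_{\widehat\psi}$ whenever $\lceil p\rceil\le k\le\infty$.*

To prove (b), we modify a given function on successive disjoint small sets, keeping the change in $f$ small relative to their measure. Accumulating small steps controlled by Taylor's formula is an idea that goes back to [17, 5]. Here the derivatives of $f$ are nonlocal and satisfy no uniform bound. Claim 3 localizes them.

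*Proof.* By Proposition 2.1, there are measurable maps $(x_n,t_n):\Omega\to X\times\mathbb R$ whose values form a dense subset of $\operatorname{epi}\psi_\omega$ for every $\omega$. We proceed in five claims.

**Claim 1:** *Assertion (a) holds.*

*Proof of Claim 1.* For $R\in\mathbb N$, give $K_R:=\{P\in\mathcal P(X):\|P\|\le R\}$ the topology of pointwise convergence. Its members are equi-Lipschitz on bounded sets and $X$ is separable. Hence $K_R$ is compact and metrizable, and $(P,x)\mapsto P(x)$ is continuous on $K_R\times X$. The set
$$\{(\omega,P)\in\Omega\times K_R:P(x_n(\omega))\le t_n(\omega)\text{ for all }n\}$$
is therefore measurable. Its section at $\omega$ is $\{P\in K_R:P\le\psi_\omega\}$, which contains $0$.

Applying Proposition 2.1 for every $R$, we obtain measurable maps $P^i:\Omega\to K_{R_i}$, with $P^1=0$, such that
$$\widehat\psi_\omega(x)=\sup_iP^i_\omega(x)\quad\text{for all }(\omega,x).$$
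So $\widehat\psi$ is a normal integrand.

Given $u\in E$ and $N\in\mathbb N$, let $i(\omega)$ be the first index maximizing $P^i_\omega(u(\omega))$ over $i\le N$. Since $m\le p$, Hölder's inequality shows that
$$Q_N(v):=\int_\Omega P_\omega^{i(\omega)}(v(\omega))\,d\mu$$
belongs to $\mathcal P(E)$. Moreover $Q_N\le\mathcal I_{\widehat\psi}$, and $Q_N(u)\to\mathcal I_{\widehat\psi}(u)$ by monotone convergence.

Define $\delta:X\to\mathcal P(X)^*$ by $\delta(x)(P):=P(x)$. This is a norm-continuous vector-valued polynomial of degree at most $m$.

**Claim 2:** *If $g:X\to[0,+\infty]$ and $\widehat g(x)<\infty$, then $(\delta(0),\widehat g(x))$ belongs to the closed convex hull of $\{(\delta(y-x),t):(y,t)\in\operatorname{epi}g\}$.*

*Proof of Claim 2.* This hull is the epigraph of a proper lower semicontinuous convex function $G\ge0$. If $\ell$ is a continuous affine minorant of $G$, then $y\mapsto\ell(\delta(y-x))$ belongs to $\mathcal P(X)$ and lies below $g$. Hence $\ell(\delta(0))\le\widehat g(x)$. Taking the supremum over $\ell$ gives $G(\delta(0))\le\widehat g(x)$.

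**Claim 3:** *Let $T_j$ be a bounded $j$-linear form on $E$ for $1\le j\le m$, and let $\mu(B)<1$. There are $L>0$ and $D\subset\Omega\setminus B$, with $\mu(D)>0$, such that*
$$|T_j(h_1,\dots,h_j)|\le L\mu(A)\prod_{l=1}^j\|h_l\|_\infty\tag{3}$$
*whenever $A\subset D$ is measurable and $h_1,\dots,h_j$ are bounded and vanish outside $A$.*

*Proof of Claim 3.* Put $L_0:=\sum_j\|T_j\|$ and
$$q(A):=\sum_{j=1}^m\sup\{|T_j(h_1,\dots,h_j)|:\|h_l(\cdot)\|\le\mathbf 1_A\text{ for all }l\}.$$
By Lemma 2.3, $\sum_iq(A_i)\le L_0$ for disjoint sets $A_i$.

Choose $L>L_0/(1-\mu(B))$ and a maximal disjoint family of sets $A$ with $q(A)>L\mu(A)$. These sets have positive measure, so the family is countable. Its union $U$ satisfies $\mu(U)\le L_0/L<1-\mu(B)$. By maximality, $D:=\Omega\setminus(B\cup U)$ has the required property.

Now fix $u_0\in E$ with $\mathcal I_{\widehat\psi}(u_0)<\infty$ and $\varepsilon>0$. Set $a(\omega):=\widehat\psi_\omega(u_0(\omega))+\varepsilon$.

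**Claim 4:** *Let $f\in C^{\lceil p\rceil}(E)$, let $\mu(B)<1$, and let $u\in E$ equal $u_0$ outside $B$. There are $A\subset\Omega\setminus B$ of positive measure and $v\in E$, equal to $u$ outside $A$, such that*
$$\int_A\big(\psi_\omega(v(\omega))-a(\omega)\big)\,d\mu\le f(v)-f(u).$$

*Proof of Claim 4.* Let $T_j:=D^jf(u)/j!$ and $Q(h):=\sum_{j=1}^mT_j(h,\dots,h)$. Take $D$ and $L$ from Claim 3, and choose $\eta\in(0,1)$ with $(1+m^2)L\eta\le\varepsilon/4$.

For a.e. $\omega\in D$, apply Claim 2 to $\psi_\omega$ at $u_0(\omega)$. By density and the continuity of $\delta$, there are finitely many positive rationals $\lambda_i$ with sum $1$, indices $n_i$, and points $z_i$ in a fixed countable dense subset of $X$, such that
$$\Big\|\sum_i\lambda_i\delta(z_i)-\delta(0)\Big\|<\eta,\qquad\sum_i\lambda_it_{n_i}(\omega)<a(\omega)-\frac\varepsilon2,\tag{4}$$
$$\|x_{n_i}(\omega)-u_0(\omega)-z_i\|<\eta(1+\|z_i\|)^{-m}\quad\text{for all }i.\tag{5}$$
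There are only countably many possible data $(\lambda_i,n_i,z_i)_i$. Hence one choice satisfies (4) and (5) on a measurable set $D'\subset D$ of positive measure.

For measurable $A\subset D'$, put $h_i:=\mathbf 1_A(x_{n_i}-u_0)$, so that $\|h_i\|_\infty\le1+\|z_i\|$. Replacing the arguments of each $T_j$ one at a time, we get from (3) and (5)
$$|Q(h_i)-Q(\mathbf 1_Az_i)|\le m^2L\eta\,\mu(A).$$
The polynomial $z\mapsto Q(\mathbf 1_Az)$ vanishes at $0$ and has norm at most $L\mu(A)$. The first inequality in (4) therefore yields
$$\Big|\sum_i\lambda_iQ(h_i)\Big|\le(1+m^2)L\eta\,\mu(A)\le\frac\varepsilon4\mu(A).$$

Also, $\|h_i\|_p^p\le(1+\|z_i\|)^p\mu(A)$. By nonatomicity, we can choose $\mu(A)>0$ so small that the remainder in (1) is at most $\varepsilon\mu(A)/4$ in absolute value for every $h_i$. Using the second inequality in (4), we obtain
$$\sum_i\lambda_i\big(f(u+h_i)-f(u)\big)\ge-\frac\varepsilon2\mu(A)\ge\sum_i\lambda_i\int_A\big(\psi_\omega(x_{n_i}(\omega))-a(\omega)\big)\,d\mu.$$
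Since $u+h_i=x_{n_i}$ on $A$, we can take $v=u+h_i$ for some $i$.

**Claim 5:** *Assertion (b) holds.*

*Proof of Claim 5.* The function $f(u_0)+1-\exp(f(u_0)-f)$ lies below $f$ and agrees with it at $u_0$. Replacing $f$ by this function, we may assume $f\le f(u_0)+1$.

Consider the pairs $(B,u)\in\mathcal A\times E$ such that $u=u_0$ a.e. outside $B$ and
$$\int_B\big(\psi_\omega(u(\omega))-a(\omega)\big)\,d\mu\le f(u)-f(u_0).\tag{6}$$
One such pair is $(\emptyset,u_0)$. Write $(B,u)\preceq(B',u')$ if $B\subset B'$ and $u'=u$ a.e. on $B$.

Let $(B_n,u_n)_{n\ge1}$ be increasing. Put $B:=\bigcup_nB_n$, and let $u$ equal $u_n$ on $B_n$ and $u_0$ outside $B$. By (2) and (6),
$$c\int_{B_n}\|u\|^p\,d\mu\le1+\int_\Omega(a+b)\,d\mu.$$
Thus $u\in E$, and $u_n\to u$ by dominated convergence. Monotone convergence and the continuity of $f$ show that $(B,u)$ satisfies (6). It is therefore an upper bound of the sequence.

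Proposition 2.2 provides a pair $(B,u)$ having no extension with larger $\mu(B)$. By Claim 4, $\mu(B)=1$. Then (6) gives
$$f(u_0)\le f(u)-\mathcal I_\psi(u)+\int_\Omega a\,d\mu\le\mathcal I_{\widehat\psi}(u_0)+\varepsilon.$$
Letting $\varepsilon\to0$ completes the proof. ∎

The first consequence is a relaxation theorem in which smoothness takes the place of weak continuity.

**Corollary 3.3.** *Let $\psi$ be a normal integrand.*

*(a) Under (2), $\inf_E(\mathcal I_\psi+f)=\inf_E(\mathcal I_{\widehat\psi}+f)$ for every $f\in C^{\lceil p\rceil}(E)$.*

*(b) Let $p<2$, with no growth assumption. Every $C^{\lceil p\rceil}$ minorant of $\mathcal I_\psi$ lies below the closed convex envelope of $\mathcal I_\psi$. In particular, $\mathcal I_\psi$ is a supremum of $C^{\lceil p\rceil}$ functions if and only if it is convex.*

*Proof.* For (a), apply Theorem 3.2(b) to $\alpha-f$, where $\alpha$ is any real lower bound of $\mathcal I_\psi+f$.

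For (b), let $f$ be such a minorant and apply the theorem to $\psi+\varepsilon\|\cdot\|^p$. The envelope of this integrand is convex, so every convex combination satisfies
$$f\Big(\sum_i\lambda_iu_i\Big)\le\sum_i\lambda_i\big(\mathcal I_\psi(u_i)+\varepsilon\|u_i\|_p^p\big).$$
Let $\varepsilon\to0$ and use the continuity of $f$. For the last statement, note that $\mathcal I_\psi$ is lower semicontinuous by Fatou's lemma. If convex, it is thus a supremum of continuous affine functions. ∎

## 4 Integrable selections as minimizers of smooth functions

In this section we also assume that $L^1(\mu)$ is separable, so that $E$ is separable. This holds, for example, for every completed Borel probability on a Polish space. The condition on the values of $M$ is the following.

**Definition 4.1 ($p$-polynomial convexity).** A nonempty set $C\subset X$ is *$p$-polynomially convex* if, for every $x\notin C$,
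$$\sup\{P(x):P\in\mathcal P(X),\ P(y)\le\|y\|^p\text{ for all }y\in C\}=+\infty.$$

Put $g_C:=\|\cdot\|^p+\iota_C$. Since $\|\cdot\|^p$ is a supremum of continuous affine functions, $\|\cdot\|^p\le\widehat{g_C}\le g_C$. The definition therefore says that $\widehat{g_C}=g_C$, and in particular it forces $C$ to be closed. The property persists when $p$ increases, because $\|y\|^p\le1+\|y\|^r$ for $r\ge p$.

**Proposition 4.2.** *Let $C\subset X$ be nonempty.*

*(a) For $p<2$, $C$ is $p$-polynomially convex if and only if it is closed and convex.*

*(b) If each $x\notin C$ satisfies $P(x)>\sup_CP$ for some $P\in\mathcal P(X)$, then $C$ is $p$-polynomially convex. The converse holds when $C$ is bounded.*

*(c) For $p\ge2$, weakly closed sets are $p$-polynomially convex, and so are closed subsets of Hilbert spaces.*

*Proof.* In (a), $\widehat{g_C}$ is the closed convex envelope of $g_C$. For (b), use large multiples of $P-\sup_CP$. For the converse, choose $P$ as in the definition with $P(x)>\sup_C\|\cdot\|^p$. For (c), apply (b) to $-\sum_{i=1}^n\langle x_i^*,y-x\rangle^2$, for suitable $x_i^*\in X^*$, or to $-\|y-x\|^2$. ∎

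We can now answer the question raised in the introduction.

**Theorem 4.3.** *Let $M:\Omega\rightrightarrows X$ be a measurable multifunction with $S_M^p\ne\emptyset$. The following are equivalent.*

*(a) $S_M^p$ is the set of minimizers of a $C^\infty$ function on $E$.*

*(b) For each $u\in E\setminus S_M^p$, some $f\in C^{\lceil p\rceil}(E)$ vanishes on $S_M^p$ but not at $u$.*

*(c) $M(\omega)$ is $p$-polynomially convex for a.e. $\omega$.*

*Proof.* Subtracting the minimum value shows that (a) implies (b). Write $S:=S_M^p$ and $\psi_\omega:=g_{M(\omega)}$. Then $\psi$ is a normal integrand satisfying (2), and $\mathcal I_\psi=\|\cdot\|_p^p+\iota_S$.

**Claim 1:** *(b) implies (c).*

*Proof of Claim 1.* The set $\{(\omega,x):x\notin M(\omega),\ \widehat\psi_\omega(x)<\infty\}$ is measurable. If (c) fails, Proposition 2.1 gives a measurable selection $w$ of it over a set $A$ of positive measure. Shrinking $A$, we may assume that $\|w(\omega)\|$ and $\widehat\psi_\omega(w(\omega))$ are bounded on $A$.

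Let $u$ equal $w$ on $A$ and a fixed element of $S$ elsewhere. Then $u\in E\setminus S$ and $\mathcal I_{\widehat\psi}(u)<\infty$. If $f\in C^{\lceil p\rceil}(E)$ vanishes on $S$, then $tf\le\mathcal I_\psi$ for every $t\in\mathbb R$. Theorem 3.2 gives $tf(u)\le\mathcal I_{\widehat\psi}(u)$ for every $t$. Hence $f(u)=0$, and (b) fails.

Assume now that (c) holds. Polynomials describe the bounded parts of $S$, and we must join these descriptions although $E$ may have no smooth bump function.

Let $\mathcal F$ be the algebra of $C^\infty$ functions on $E$ that are bounded on bounded sets together with each of their derivatives. It contains the continuous polynomials and is stable under composition with functions in $C^\infty(\mathbb R^d)$. Fix a $C^\infty$ function $\theta:\mathbb R\to[0,\infty)$ with zero set $(-\infty,0]$.

We use the following form of the summation argument of [4]. Suppose that $f_n\ge0$ is $C^\infty$ on $E$, with derivatives of orders $0,\dots,n$ bounded on $\operatorname{int}\mathbb B_n$. Choose $c_n>0$ so that
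$$c_n\|D^jf_n\|\le2^{-n}\quad\text{on }\operatorname{int}\mathbb B_n,\qquad0\le j\le n.\tag{7}$$
Then $\sum_nc_nf_n$ is $C^\infty$ and has zero set $\bigcap_nf_n^{-1}(0)$. It belongs to $\mathcal F$ if all the $f_n$ do.

**Claim 2:** *For each $k\in\mathbb N$, there are nonnegative $b_k,s_k\in\mathcal F$ with zero sets $\mathbb B_k$ and $S\cap\mathbb B_k$, respectively.*

*Proof of Claim 2.* By (c), $S\cap\mathbb B_k=\{\mathcal I_{\widehat\psi}\le k^p\}$. By Theorem 3.2(a), this is an intersection of sets $\{Q\le0\}$ with $Q\in\mathcal P(E)$. The same holds for $\mathbb B_k$ by the Hahn–Banach theorem. Since $E$ is separable, countably many polynomials $Q_n$ suffice in each case. Apply (7) to $f_n=\theta\circ Q_n$.

Let $\mathcal G$ consist of the functions $G\circ\Phi$, where $\Phi\in\mathcal F^d$ for some $d$ and $G$ is $C^\infty$ on an open set containing $\Phi(E)$. This algebra contains $\mathcal F$. It is stable under composition with smooth functions and under division by its nowhere vanishing members.

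**Claim 3:** *For each $v\in E\setminus S$, there is a $C^\infty$ function $g\ge0$ that vanishes on $S$, is positive at $v$, and agrees on each $\mathbb B_k$ with a member of $\mathcal G$.*

*Proof of Claim 3.* Fix a positive integer $N\ge\|v\|_p$. Put $h_N:=2\exp(-ts_N)$, with $t$ so large that $h_N(v)<1$. For $k\ge N$, define
$$h_{k+1}:=h_k+\frac{2b_k}{b_k+s_{k+1}+\theta(h_k-1)}.$$
We check by induction that $h_k\in\mathcal G$, that $h_k\ge0$, and that $h_k>1$ on $S\cap\mathbb B_k$. This is clear for $k=N$.

If $b_k(u)=s_{k+1}(u)=0$, then $u\in S\cap\mathbb B_k$, so $\theta(h_k(u)-1)>0$. The denominator thus never vanishes, and $h_{k+1}\in\mathcal G$ with $h_{k+1}\ge h_k$. If $u\in S\cap\mathbb B_{k+1}$ and $h_k(u)\le1$, then the denominator equals $b_k(u)$, so $h_{k+1}(u)\ge2$. This completes the induction.

Since $h_{k+1}=h_k$ on $\mathbb B_k$, there is a $C^\infty$ function $h$ equal to $h_k$ on $\mathbb B_k$ for all $k\ge N$. It satisfies $h>1$ on $S$ and $h(v)<1$. Take $g:=\theta(1-h)$.

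**Claim 4:** *Assertion (a) holds.*

*Proof of Claim 4.* First, for each $g\in\mathcal G$ there is an everywhere positive $\rho\in\mathcal F$ with $\rho g\in\mathcal F$. Indeed, write $g=G\circ\Phi$ with $G\in C^\infty(O)$. Take nonnegative $\eta_i\in C_c^\infty(O)$ such that the sets $\{\eta_i>0\}$ cover $O$. For sufficiently small $\alpha_i>0$, both $\sum_i\alpha_i\eta_i$ and $\sum_i\alpha_i\eta_iG$ converge in $C^\infty(\mathbb R^d)$. Then $\rho:=(\sum_i\alpha_i\eta_i)\circ\Phi$ works.

By separability, there are functions $g_n$ as in Claim 3 whose common zero set is $S$. By the preceding paragraph, there are positive $\rho_n\in\mathcal F$ such that $\rho_ng_n$ agrees on $\mathbb B_n$ with a member of $\mathcal F$. Applying (7) to $f_n=\rho_ng_n$ gives a nonnegative $C^\infty$ function with zero set $S$. ∎

When $S_M^p$ cannot be represented, there is a smallest representable set containing it.

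**Corollary 4.4.** *Let $M$ be as in Theorem 4.3. Let $Z$ be the common zero set of all $C^{\lceil p\rceil}$ functions vanishing on $S_M^p$. Then $Z$ is the set of minimizers of a $C^\infty$ function. Moreover $Z=S_N^p$, where $N$ is, up to null sets, the smallest measurable multifunction that contains $M$ and has $p$-polynomially convex values.*

*If $p<2$, or if $M$ has bounded values, then a.e.*
$$N(\omega)=\{x\in X:P(x)\le\sup\nolimits_{M(\omega)}P\text{ for all }P\in\mathcal P(X)\}.\tag{8}$$
*In particular, $Z=\operatorname{cl}\operatorname{co}S_M^p$ when $p<2$.*

*Proof.* We use three facts from [16, Section 1 and Theorem 3.1]:

- A nonempty closed subset of $E$ that is stable under all operations $(u,v)\mapsto\mathbf 1_Au+\mathbf 1_{\Omega\setminus A}v$ has the form $S_N^p$.
- If $\emptyset\ne S_M^p\subset S_N^p$, then $M\subset N$ a.e.
- If $S_M^p\ne\emptyset$, then $S^p_{\operatorname{cl}\operatorname{co}M}=\operatorname{cl}\operatorname{co}S_M^p$.

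Let $f\in C^{\lceil p\rceil}(E)$ vanish on $S_M^p$. The function $(u,v)\mapsto f(\mathbf 1_Au+\mathbf 1_{\Omega\setminus A}v)$ vanishes on $S_M^p\times S_M^p$. Treating one variable at a time, we see that it vanishes on $Z\times Z$. Hence $Z=S_N^p$ for some $N\supset M$.

By its definition, $Z$ satisfies Theorem 4.3(b), hence also (a) and (c). If $N'\supset M$ is measurable with $p$-polynomially convex values, then $S_{N'}^p$ is the zero set of a smooth function and so contains $Z$. Thus $N\subset N'$ a.e.

The right-hand side of (8) is the zero set of $\widehat{\iota_{M(\omega)}}$. It is measurable by Theorem 3.2(a) and $p$-polynomially convex by Proposition 4.2(b). For $p<2$ it is $\operatorname{cl}\operatorname{co}M(\omega)$, which is minimal. If $M(\omega)$ is bounded, each of its points $x$ satisfies $\widehat{g_{N(\omega)}}(x)\le\sup_{M(\omega)}\|\cdot\|^p<\infty$, and so belongs to $N(\omega)$. ∎

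**Remark 4.5.** The function in Theorem 4.3(a) cannot in general be an integral functional, even for convex values. This reflects the classical degeneracy of differentiable superposition operators [1].

Take $X=\mathbb R$ and $M\equiv[-1,1]$, and suppose that $\mathcal I_\varphi\in C^{\lceil p\rceil}(E)$ has zero set $S_M^p$. For bounded $h$, $\mathcal I_\varphi(th)=0$ when $t$ is small. By density the Taylor polynomial at $0$ vanishes, so $\mathcal I_\varphi(h)=o(\|h\|_p^p)$. Partitioning $\Omega$ into $n$ sets $A_i$ of equal measure gives
$$\mathcal I_\varphi(2)=\sum_{i=1}^n\mathcal I_\varphi(2\cdot\mathbf 1_{A_i})=n\,o(1/n)\to0,$$
although $2\notin S_M^p$. Thus, for finite $p$ and nonatomic $\mu$, the Fréchet differentiability asserted in [14, Theorem 5.1] must be restricted to orders below $p$. We do not use that assertion.

## 5 A Lyapunov theorem for smooth nonlinear maps

Lyapunov's theorem says that a nonatomic measure with values in $\mathbb R^d$ has compact convex range. It implies that a continuous linear map $E\to\mathbb R^d$ takes the same values on $S_M^p$ as on its convex hull (compare [3]). For $p<2$, this remains true approximately for smooth nonlinear maps, and exactly at regular points. Separability of $L^1(\mu)$ is not needed here.

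**Theorem 5.1.** *Let $1\le p<2$, let $M$ be a measurable multifunction with $S:=S_M^p\ne\emptyset$, and put $K:=\operatorname{cl}\operatorname{co}S$. Let $F:E\to\mathbb R^d$ be of class $C^{\lceil p\rceil}$.*

*(a) Let $u_1,\dots,u_N\in S$, let $\varepsilon>0$, and let $\Delta\subset\mathbb R^N$ be the simplex of probability vectors. There is a continuous $\gamma:\Delta\to S$ such that*
$$\Big|F(\gamma(\lambda))-F\Big(\sum_i\lambda_iu_i\Big)\Big|\le\varepsilon\quad\text{for all }\lambda\in\Delta.$$
*In particular, $F(K)\subset\operatorname{cl}F(S)$.*

*(b) Suppose that $u\in K$ satisfies*
$$0\in\operatorname{int}DF(u)(K-u).\tag{9}$$
*For every $f\in C^{\lceil p\rceil}(E)$ and $\varepsilon>0$, there is $v\in S$ with $F(v)=F(u)$ and $|f(v)-f(u)|<\varepsilon$.*

*Proof.* We combine the exhaustion of Theorem 3.2 with continuously varying partitions, as used by Fryszkowski [13].

**Claim 1:** *Assertion (a) holds.*

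*Proof of Claim 1.* Put $\sigma(\lambda):=\sum_i\lambda_iu_i$ and $w:=\max_i\|u_i(\cdot)\|$. Consider the pairs $(B,\gamma)$, with $B\in\mathcal A$ and $\gamma:\Delta\to E$ continuous, such that for every $\lambda$:

- $\gamma(\lambda)=\sigma(\lambda)$ a.e. outside $B$;
- $\gamma(\lambda)(\omega)\in\{u_1(\omega),\dots,u_N(\omega)\}$ a.e. on $B$;
- $|F(\gamma(\lambda))-F(\sigma(\lambda))|\le\varepsilon\mu(B)$.

One such pair is $(\emptyset,\sigma)$. Order the pairs by inclusion of the sets and agreement of the functions on the smaller set. Along an increasing sequence,
$$\|\gamma_k(\lambda)-\gamma_n(\lambda)\|_p\le2\|\mathbf 1_{B_k\setminus B_n}w\|_p\qquad(k\ge n).$$
So $(\gamma_n)$ converges uniformly, and its limit, together with $\bigcup_nB_n$, is an upper bound. By Proposition 2.2, it suffices to extend any pair with $\mu(B)<1$ to a set of larger measure.

Choose $R>0$ such that $\{w\le R\}\setminus B$ has positive measure. Formula (1) holds with $m=1$, uniformly on the compact set $\gamma(\Delta)$. Hence there is $A\subset\{w\le R\}\setminus B$ of positive measure such that, on $\gamma(\Delta)$, the remainder is at most $\varepsilon\mu(A)/2$ whenever $\|h\|_p\le r:=2R\mu(A)^{1/p}$.

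Take a finite $\varepsilon\mu(A)/(2r)$-net $\Lambda_1,\dots,\Lambda_J$ of $DF(\gamma(\Delta))$. The finite-dimensional measure
$$\nu(C):=\big(\mu(C),(\Lambda_j(\mathbf 1_Cu_i))_{i,j}\big)$$
is nonatomic. Repeated bisection by Lyapunov's theorem gives an increasing family $(A_t)_{t\in[0,1]}$ with $A_0=\emptyset$, $A_1=A$ and $\nu(A_t)=t\nu(A)$. Define
$$A^i(\lambda):=A_{\lambda_1+\dots+\lambda_i}\setminus A_{\lambda_1+\dots+\lambda_{i-1}},\qquad h(\lambda):=\sum_i\mathbf 1_{A^i(\lambda)}u_i-\mathbf 1_A\sigma(\lambda).$$
Then $h$ is continuous, $\|h(\lambda)\|_p\le r$, and $\Lambda_jh(\lambda)=0$ for all $j$. Therefore
$$|F(\gamma(\lambda)+h(\lambda))-F(\gamma(\lambda))|\le\varepsilon\mu(A),$$
and $(B\cup A,\gamma+h)$ is the required extension.

**Claim 2:** *Assertion (b) holds.*

*Proof of Claim 2.* By (9), there are $v_0,\dots,v_d\in K$ such that the points $DF(u)(v_i-u)$ are the vertices of a simplex containing a ball $V=\{|y|\le r\}$, with $r>0$. Let $\beta_i(y)$ be the barycentric coordinates of $y\in V$. For $s\in(0,1]$, put
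$$w_i:=u+s(v_i-u)\in K,\qquad\tau(y):=\sum_i\beta_i(y)w_i.$$
For sufficiently small $s$,
$$\max_{y\in V}|F(\tau(y))-F(u)-sy|<sr,\qquad\max_{y\in V}|f(\tau(y))-f(u)|<\varepsilon.\tag{10}$$

By compactness, (10) persists when the $w_i$ are replaced by nearby points of $\operatorname{co}S$. These points are convex combinations of finitely many elements of $S$. Applying (a) to $(F,f)$, we obtain a continuous $\gamma:V\to S$ satisfying (10) in place of $\tau$.

The map $y\mapsto y-s^{-1}(F(\gamma(y))-F(u))$ sends $V$ into itself. By Brouwer's theorem it has a fixed point $y$, and we take $v:=\gamma(y)$. ∎

## 6 Examples

In the first three examples, $\Omega=[0,1]$ and $M$ is constant with value $C$. We call $S_C^p$ *representable* if it satisfies Theorem 4.3(a). For a nonconvex closed subset of a Hilbert space, Proposition 4.2 shows that this happens exactly when $p\ge2$. Other spaces give other thresholds.

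**Example 6.1 (integer thresholds).** Let $C=\{e_n:n\in\mathbb N\}\subset\ell_q$, where $q\ge2$ is an integer. Then $S_C^p$ is representable if and only if $p\ge q$.

Indeed, $C$ is the common zero set of the polynomials $x_n^2-x_n$ and $\sum_nx_n^q-1$. This settles the case $p\ge q$. On the other hand, Lemma 2.3 gives
$$\frac1N\sum_{n\le N}|T(e_n,\dots,e_n)|\le\|T\|N^{j/q-1}\tag{11}$$
for every bounded $j$-linear form $T$. If $p<q$, it follows that $N^{-1}\sum_{n\le N}P(e_n)\to P(0)$ for all $P\in\mathcal P(\ell_q)$. Hence $\widehat{g_C}(0)\le1$, although $0\notin C$.

In $c_0$, the right-hand side of (11) becomes $\|T\|/N$. There $S_C^p$ is representable for no finite $p$.

**Example 6.2 (the order $\lceil p\rceil$ is optimal).** Let $q>p$ be an even integer and let $C$ be the unit sphere of $\ell_q$. By (11), $\widehat{g_C}(0)\le1$. As in Claim 1 of Theorem 4.3, every $C^{\lceil p\rceil}$ function vanishing on $S_C^p$ vanishes at $0$.

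Now put $\varphi(x):=\chi(\|x\|^q)$, where $\chi\ge0$ is smooth, vanishes only at $1$, and is constant on $[2,\infty)$. All derivatives of $\varphi$ are bounded, and $\mathcal I_\varphi$ has zero set $S_C^p$. Let $k:=\lceil p\rceil-1$ and $\alpha:=p-k\in(0,1]$. The derivatives of $\varphi$ are $\alpha$-Hölder, and their first-order Taylor remainders are $O(\|h\|^{1+\alpha})$ uniformly. Hölder's inequality then shows that $\mathcal I_\varphi\in C^k(E)$. So $\lceil p\rceil$ cannot be lowered in Theorem 3.2(b) or Theorem 4.3(b).

**Example 6.3 (noninteger thresholds).** Fix $r\in(3,4)$. In $X=\ell_3(\mathbb N\times\mathbb N)$, with indices starting at $1$, put $a_k:=2^{k(3-r)/3}$ and
$$C_0:=\Big\{\sum_ka_ke_{k,n_k}:(n_k)\in\mathbb N^{\mathbb N}\Big\},\qquad C_1:=\{-2^ke_{k,n}:k,n\in\mathbb N\}.$$
We show that $C:=C_0\cup C_1$ is $p$-polynomially convex exactly when $p\ge r$. In particular $C$ is closed, and $S_C^p$ is representable exactly when $p\ge r$. The weight $\|y\|^p$ in Definition 4.1 is therefore essential.

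*The case $p<r$.* Let $P\in\mathcal P(X)$ satisfy $P\le\|\cdot\|^p$ on $C$. Put $\xi_k:=e_{k,n_k}$, where the $n_k$ are independent and uniform on $\{1,\dots,N\}$. Expand
$$\mathbb E\,P\Big(\sum_ka_k\xi_k\Big)+\sum_k2^{-kr}\,\mathbb E\,P(-2^k\xi_k)\tag{12}$$
into terms $\mathbb E\,T_j(\xi_{k_1},\dots,\xi_{k_j})$ with $j\le3$. The coefficients are absolutely summable and independent of $N$.

The terms $T_3(\xi_k,\xi_k,\xi_k)$ cancel. Terms in which some index occurs exactly once tend to $0$, because $\|\mathbb E\xi_k\|=N^{-2/3}$. The terms $\mathbb E\,T_2(\xi_k,\xi_k)$ tend to $0$ by (11). So (12) converges to $(1+\sum_k2^{-kr})P(0)$. It is also at most $(\sum_ka_k^3)^{p/3}+\sum_k2^{k(p-r)}<\infty$. Hence $\widehat{g_C}(0)<\infty$, although $0\notin C$.

*The case $p\ge r$.* It suffices to take $p=r$. Suppose that $\widehat{g_C}(x)<\infty$. Every polynomial of degree at most $3$ that is nonpositive on $C$ is then nonpositive at $x$. In particular, the following polynomials, which vanish on $C$, vanish at $x$:
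$$y_{k,n}y_{k,n'}\ \ (n\ne n'),\qquad y_{k,n}(y_{k,n}-a_k)(y_{k,n}+2^k),\qquad y_{k,n}(y_{k,n}-a_k)y_{l,n'}\ \ (l\ne k).$$
So either $x\in C$, or $x=\sum_{k\in I}a_ke_{k,n_k}$ with $I\ne\mathbb N$. We exclude the second alternative using $c_k(y):=\sum_ny_{k,n}^3$.

If $k\in I$ and $l\notin I$, the polynomial
$$1-a_l^{-3}c_l(y)-(1+2^{3l}a_l^{-3})(1-y_{k,n_k}/a_k)$$
is nonpositive on $C$ and equals $1$ at $x$, a contradiction.

If $I=\emptyset$, then $x=0$. For $L>0$, consider
$$P(y):=L-\sum_{k\le N}(2^{kr}-L)2^{-3k}c_k(y).$$
On $C_0$ it is at most $2L-N$. At $-2^ke_{k,n}$ it equals $2^{kr}$ for $k\le N$, and $L$ for $k>N$. Thus $P\le\|\cdot\|^r$ on $C$ for large $N$, while $P(0)=L$ is arbitrary. This is again a contradiction.

**Example 6.4 (binary controls with equality constraints).** On $\Omega=\mathbb R/\mathbb Z$, consider the problem
$$\min f(u)\quad\text{s.t.}\quad F(u)=0,\quad u(\omega)\in\{-1,1\}\ \text{a.e.},$$
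where $f$ and $F=(F_1,\dots,F_d)$ are $C^2$ on $L^p$ for some $p<2$. Relax the last constraint to $|u|\le1$. If the relaxed problem has a solution satisfying (9), then Theorem 5.1(b) shows that the binary problem is feasible and has the same infimum.

Weak continuity is not required. For instance, Young's inequality shows that any $C^2$ function of the autoconvolution $u*u\in L^2$ is admissible with $p=4/3$. Yet $u_n(t):=\operatorname{sign}\cos(2\pi nt)$ tends weakly to $0$, while $\|u_n*u_n\|_2$ is a positive constant.

Both hypotheses matter. For $p=2$ and $F(u)=\int u^2-1/4$, the point $u\equiv1/2$ is feasible for the relaxed problem and satisfies (9), but the binary problem is infeasible. For any $p$, the polynomial $F(u)=\sum_n2^{-n}(\int u\phi_n)^2$, where $(\phi_n)$ is the real trigonometric system, vanishes only at $0$. So (9) cannot be omitted.

## 7 Concluding remarks

Over a separable nonatomic probability space, whether $S_M^p$ is the set of minimizers of a smooth function is decided by the individual values of $M$ and by polynomials of degree at most $p$. A representation of class $C^{\lceil p\rceil}$ already guarantees one of class $C^\infty$. For $p<2$, smoothness alone forces the convexification that is usually derived from weak continuity.

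Separability of $L^1(\mu)$ was used only to construct the representing function. Theorems 3.2 and 5.1, and the necessity of $p$-polynomial convexity, hold without it. We have not treated sufficiency for nonseparable measures, measures with atoms, or the case $p=\infty$.

## References

1. J. Appell and P. P. Zabrejko. *Nonlinear Superposition Operators*. Cambridge University Press, 1990.
2. R. M. Aron and J. Globevnik. Analytic functions on $c_0$. *Rev. Mat. Univ. Complut. Madrid* 2 (suppl.):27–33, 1989.
3. R. J. Aumann. Integrals of set-valued functions. *J. Math. Anal. Appl.* 12:1–12, 1965.
4. D. Azagra and J. Ferrera. Every closed convex set is the set of minimizers of some $C^\infty$-smooth convex function. *Proc. Amer. Math. Soc.* 130:3687–3692, 2002.
5. R. Bonic and J. Frampton. Smooth functions on Banach manifolds. *J. Math. Mech.* 15:877–898, 1966.
6. H. Brezis and F. E. Browder. A general principle on ordered sets in nonlinear functional analysis. *Adv. Math.* 21:355–364, 1976.
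7. C. Castaing and M. Valadier. *Convex Analysis and Measurable Multifunctions*. Lecture Notes in Math. 580, Springer, 1977.
8. N. H. Chieu. The Fréchet and limiting subdifferentials of integral functionals on the spaces $L_1(\Omega,E)$. *J. Math. Anal. Appl.* 360:704–710, 2009.
9. R. Deville. Geometrical implications of the existence of very smooth bump functions in Banach spaces. *Israel J. Math.* 67:1–22, 1989.
10. R. Deville, R. Gonzalo and J. A. Jaramillo. Renormings of $L^p(L^q)$. *Math. Proc. Cambridge Philos. Soc.* 126:155–169, 1999.
11. R. Deville and E. Matheron. Pyramidal vectors and smooth functions on Banach spaces. *Proc. Amer. Math. Soc.* 128:3601–3608, 2000.
12. I. Ekeland and R. Temam. *Convex Analysis and Variational Problems*. North-Holland, 1976.
13. A. Fryszkowski. Continuous selections for a class of non-convex multivalued maps. *Studia Math.* 76:163–174, 1983.
14. J. G. Garrido, P. Pérez-Aros and E. Vilches. Random multifunctions as the set minimizers of infinitely many differentiable random functions. arXiv:2107.13730, 2021.
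15. E. Giner and J.-P. Penot. Subdifferentiation of integral functionals. *Math. Program.* 168:401–431, 2018.
16. F. Hiai and H. Umegaki. Integrals, conditional expectations, and martingales of multivalued functions. *J. Multivariate Anal.* 7:149–182, 1977.
17. J. Kurzweil. On approximation in real Banach spaces. *Studia Math.* 14:214–231, 1954.
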